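# The limits of the force correction and the collapse of large Coulomb systems in high order path integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order path integrals add a multiple of the squared force to the potential. For a hydrogen atom this term is known to remove the divergence caused by the Coulomb attraction, and we ask whether the cure survives as the system grows. We first prove that the energy of any finite set of point charges $e_i$, exerting net forces $F_i$ on one another, obeys $V\ge-115\,(\sum|e_i|)(\sum|F_i|)^{1/2}$. This is sharp apart from the constant. We then consider a neutral system of $N$ unit charges of equal mass, divided equally among $q$ species of fermions, with imaginary-time step $\varepsilon\le1$ and a force correction on every bead. The discretized ground-state energy is always finite, and its relative error is $O(\sqrt{\varepsilon Nq})$ when $\varepsilon Nq\le c(\ln N)^{-2}$. Once $\varepsilon Nq\ge C(\ln N)^3$, it is of order $-N^{5/3}\varepsilon^{-2/3}$. At a fixed step, therefore, the stability of matter is lost in spite of the Pauli principle.

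## 1. Introduction

A discretization is usually tuned on a small system and then trusted on a large one. In a path integral with $P$ beads at inverse temperature $\beta$, the quantity to be tuned is the step $\varepsilon=\beta/P$.

For opposite point charges, no step is small enough for the Trotter factorization, because the weight $e^{\varepsilon/r}$ is not integrable. Simulations commonly avoid this collapse by means of effective pair potentials or pair actions [1,2]. The fourth-order factorizations of Takahashi and Imada [3] and of Suzuki and Chin [4,5] seem to avoid it automatically. They replace the potential $V$ by

$$W=V+\kappa|\nabla V|^2,\qquad \kappa\propto\varepsilon^2, \tag{1}$$

and for a hydrogen atom $W=-1/r+\kappa/r^4$ has a finite minimum. To our knowledge this observation goes back to Li and Broughton [6], and it is now textbook material [7, Exercise 3.3].

Ceriotti, Brain, Riordan and Manolopoulos [8] showed that treating the second term of (1) by re-weighting becomes exponentially inefficient with increasing system size. That difficulty belongs to the sampling method, and it can be avoided by sampling the corrected action directly [9]. Here we ask whether, for Coulomb systems, the corrected action has a size limit of its own.

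The one-particle calculation gives little guidance. Forces from different neighbours can cancel while their energies add, so it is not even evident that $W$ is bounded below for a given number of particles. Onsager's inequality [10] bounds the energy in terms of nearest-neighbour distances, which the net forces do not directly control. The proofs of stability of matter [11,12] rely on the continuum kinetic energy. Recent error bounds for Coulomb product formulas [13–15] concern real time, where each factor is unitary and collapse is not an issue. We know of no earlier many-body stability result for (1).

Section 2 presents a general inequality between electrostatic energies and forces, which determines the minimum of $W$ up to a constant. In Section 3 we use it to locate, up to logarithms, the size at which the path integral passes from accuracy to collapse. The proofs are given in the appendices.

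## 2. Electrostatics near equilibrium

Place real charges $e_1,\dots,e_N$ at distinct points $x_i\in\mathbb R^3$, and write

$$V=\sum_{i<j}\frac{e_ie_j}{r_{ij}},\qquad F_i=-\nabla_iV,\qquad M=\sum_i|e_i|,\qquad \Phi=\sum_i|F_i|,$$

where $r_{ij}=|x_i-x_j|$. The virial identity $V=\sum_i x_i\cdot F_i$ shows that an exact equilibrium has zero energy. For an approximate equilibrium it gives a bound that deteriorates with the diameter of the configuration. Appendix A shows that the geometry can be eliminated altogether:

$$V\ge-115\,M\,\Phi^{1/2}. \tag{2}$$

To see that (2) is sharp, take $N$ even and put alternating charges $\pm1$ on a regular $N$-gon of radius $\ell$. Then

$$V=\frac{N}{4\ell}\sum_{j=1}^{N-1}\frac{(-1)^j}{\sin(\pi j/N)}=-\frac{\gamma_NN^2}{\ell}.$$

Pairing $j$ with $N-j$ gives an alternating sum with decreasing terms, so $\gamma_N$ lies between two positive constants. By symmetry the forces are radial and equal, and the virial identity gives $|F_i|=\gamma_NN/\ell^2$. Hence $V=-\gamma_N^{1/2}M\Phi^{1/2}$. The inequality is necessarily one-sided: for like charges on the same polygon, $V/(M\Phi^{1/2})$ grows as $(\ln N)^{1/2}$.

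Now let all charges be $\pm1$ and put $z=|\nabla V|^{1/2}$. Since $\Phi\le N^{1/2}z^2$, Eq. (2) gives

$$V+\kappa|\nabla V|^2\ge-115N^{5/4}z+\kappa z^4\ge-CN^{5/3}\kappa^{-1/3}. \tag{3}$$

Here and below, $c$ and $C$ are positive constants whose values may change from line to line. Conversely, the alternating ring with $\ell^3=2\gamma_N\kappa N$ has

$$V+\kappa|\nabla V|^2=V/2\le-cN^{5/3}\kappa^{-1/3}. \tag{4}$$

The force correction thus bounds the potential from below for every $N$, but the minimum is not extensive. Each particle in the ring gains the binding energy of an ionic chain, while feeling only the small force due to the curvature.

## 3. High order path integration for charged particles

### (a) Force-corrected actions

Take $\hbar=m=1$ and let $T=-\frac12\Delta$ on $\mathbb R^{3N}$. Divide the particles into $q$ species of $N/q$ particles each, with $q$ even. Half of the species have charge $+1$ and half have charge $-1$. Let $\mathcal H$ be the space of wave functions that are antisymmetric within each species. Thus $q=4$ describes unpolarized electrons and positrons, and $q=N$ describes distinguishable particles.

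The exact ground-state energy $E=\inf\operatorname{spec}_{\mathcal H}(T+V)$ satisfies

$$-C\min(q^{2/3}N,\;N^{7/5})\le E\le-N/8. \tag{5}$$

The lower bounds are due to Lieb and Thirring [12] and to Conlon, Lieb and Yau [16]. The upper bound is the energy of $N/2$ widely separated atoms.

Fix positive numbers $w_1,w_2,d_1,d_2$ with $w_1+w_2=2$, and define

$$W_j=V+d_j\varepsilon^2|\nabla V|^2,\qquad S=e^{-\varepsilon w_1W_1/2}\,e^{-\varepsilon T}\,e^{-\varepsilon w_2W_2/2}. \tag{6}$$

All constants below depend only on these four numbers. The Takahashi–Imada action has $w_j=1$ and $d_j=1/24$. The Suzuki–Chin action has

$$w_1=\tfrac43,\quad w_2=\tfrac23,\quad d_1=\tfrac{1-\alpha}{12},\quad d_2=\tfrac{\alpha}{6},$$

and is covered for $0<\alpha<1$. At the endpoints half of the beads feel the bare potential, and the path integral diverges already for two particles.

A pair of beads contributes the transfer operator $SS^*$. At a fixed step $\varepsilon$, the ground-state energy of the discretized system is therefore

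$$E_\varepsilon=-\varepsilon^{-1}\ln\|S\|_{\mathcal H}.$$

It is finite by (3).

### (b) The onset of collapse

For $0<\varepsilon\le1$, the behaviour of $E_\varepsilon$ is governed by the product $\varepsilon Nq$. Appendix B proves that

$$\varepsilon Nq\ge C(\ln N)^3\quad\Longrightarrow\quad cN^{5/3}\varepsilon^{-2/3}\le-E_\varepsilon\le CN^{5/3}\varepsilon^{-2/3}, \tag{7}$$

and Appendix C proves that

$$\varepsilon Nq\le c(\ln N)^{-2}\quad\Longrightarrow\quad|E_\varepsilon-E|\le C(\varepsilon Nq)^{1/2}\,|E|. \tag{8}$$

By (8), the discretized energy converges as $\varepsilon\to0$ for every fixed $N$. In the regime (7), on the other hand, Eq. (5) gives $E_\varepsilon/E\ge cN^{4/15}$. Up to logarithms, the number of beads per unit imaginary time that is necessary and sufficient for an accurate energy is therefore $Nq$. This is linear in $N$ for a fixed number of fermion species, and quadratic for distinguishable particles.

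The threshold has a simple interpretation. A bead that adopts the ring configuration lowers the action by an amount of order $\varepsilon^{1/3}N^{5/3}$. In continuous time such a compression would be prevented by the kinetic energy. A single free propagation step, however, penalizes it by at most $CN(N/q)^{1/3}\ln N$, even after antisymmetrization. The ratio of gain to penalty is of order $(\varepsilon Nq)^{1/3}/\ln N$.

### (c) An example: the electron–positron plasma

The collapse also occurs at positive temperature. Confine every bead to a cube $\Lambda$ of volume $N/n$, where $n$ is the number density. Let $1_\Lambda$ denote the indicator that all particles lie in $\Lambda$, and put $S_\Lambda=1_\Lambda S1_\Lambda$. For even $P$, the discretized partition function is $Z_P=\operatorname{Tr}_{\mathcal H}(S_\Lambda S_\Lambda^*)^{P/2}$.

Fix $\beta$, $P$ and $n$, with $\varepsilon=\beta/P\le1$ and $n\le c\varepsilon^{-2}$. Appendix B shows that, for all sufficiently large $N$,

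$$c\beta\varepsilon^{-2/3}N^{5/3}\le\ln Z_P\le C\beta\varepsilon^{-2/3}N^{5/3}. \tag{9}$$

For $q=4$ the exact free energy per particle is bounded below, by the stability of matter. Its discretized counterpart diverges as $-N^{2/3}$, however dilute the plasma and however large the fixed number of beads.

## 4. Conclusions

The squared force makes the path integral finite for every number of charges, but it does not make the energy extensive. The failure is a property of the action, so no improvement in sampling can remove it. For the ground-state energy, Eqs. (7) and (8) locate the critical step to within a factor of order $(\ln N)^5$.

We have not closed this logarithmic gap, and we do not claim that the rate in (8) is optimal. The results concern equilibrium, and do not say how long a simulation would take to find the collapsed configurations. They are also specific to singular attractions. If a potential obeys $V\ge-CN$, then so does $W$.

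## Appendix A. A bound on the Coulomb energy in terms of the forces

**Theorem 1.** *Inequality (2) holds for any finite set of real charges at distinct points of $\mathbb R^3$.*

Fix a coordinate axis, and let $y_i$ be the corresponding coordinate of $x_i$. The normal force transmitted across the plane $y=t$ is

$$\tau(t)=\sum_{y_j<t<y_i}e_ie_j\frac{y_i-y_j}{r_{ij}^3}.$$

For $t\notin\{y_i\}$ this is, up to sign, a component of the total force on the charges on either side, so $|\tau|\le\Phi/2$. The sum of $\int\tau\,dt$ over the three axes is $V$. We shall prove that

$$|\{t:\tau(t)<-u\}|\le27Mu^{-1/2}\qquad(u>0). \tag{A1}$$

Integrating over $0<u<\Phi/2$ and summing over the axes then gives $V\ge-162M(\Phi/2)^{1/2}$, which implies (2).

Put $\rho=\sum e_i\delta_{x_i}$ and $\mu=\sum|e_i|\delta_{x_i}$. Given $\lambda>0$, call $t$ *good* if every open interval $I\ni t$ satisfies $\sum_{y_i\in I}|e_i|\le\lambda|I|$. Any compact set of bad points is covered by violating intervals that overlap at most twice. The bad points therefore have measure at most $2M/\lambda$. We claim that

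$$\int_{\rm good}\tau_-(t)\,dt\le91\lambda M, \tag{A2}$$

where $\tau_-=\max(-\tau,0)$. This bounds the left side of (A1) by $2M/\lambda+91\lambda M/u$, and optimizing over $\lambda$ proves (A1).

To prove (A2), we use a version for cubes of the Fefferman–de la Llave decomposition [17]. Write $Q=v+rO[0,1)^3$, where $O$ is a rotation. Put $dQ=4\pi r^{-7}dr\,dv\,dO$, with $dO$ the normalized Haar measure. Then

$$\int1[x,x'\in Q]\,dQ=|x-x'|^{-3}\int_{\mathbb R^3}\prod_{k=1}^3(1-|\xi_k|)_+\,d\xi=|x-x'|^{-3}.$$

The planes $y=t$ and $y=t'$ cut $Q$ into left, middle and right parts $Q_-,Q_0,Q_+$. Writing $y_i-y_j$ as the measure of the set of $t'$ between $y_j$ and $y_i$, we obtain

$$\tau(t)=\int dQ\int dt'\,\rho(Q_-)\rho(Q_+). \tag{A3}$$

Only values of $t,t'$ in the projection of $Q$ contribute. This projection has length at most $\sqrt3r$, so for good $t$ we may assume $\mu(Q)\le\sqrt3\lambda r$.

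The integrand in (A3) is negative only when the two charges have opposite signs. In that case

$$D=|\rho(Q_-)|+|\rho(Q_0)|+|\rho(Q_+)|-|\rho(Q)|$$

is at least twice the smaller of $|\rho(Q_\pm)|$. Since $D\ge0$ in every case,

$$-\rho(Q_-)\rho(Q_+)\le\tfrac{\sqrt3}{2}\lambda rD. \tag{A4}$$

For any cube $Q'$, let $\chi(Q')\ge0$ be the sum of $|\rho(Q'')|$ over its eight dyadic children $Q''$, minus $|\rho(Q')|$. Starting from $Q$, repeatedly subdivide the cubes that meet either plane. For almost all $t,t'$, after finitely many steps the remaining cubes that meet the planes contain no charges. The triangle inequality and telescoping then give $D\le\sum\chi(Q')$, where the sum runs over the dyadic subcubes of $Q$ that meet either plane.

A given subcube of generation $j$ meets one of the planes for a set of pairs $(t,t')$ of area at most $6r^22^{-j}$. Hence

$$\iint D\,dt\,dt'\le6r^2\sum_{j\ge0}2^{-j}\sum_{Q'\text{ of generation }j}\chi(Q'). \tag{A5}$$

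Define $A(r)=r^{-3}\iint|\rho(Q)|\,dv\,dO$, so that $0\le A\le M$. The integral over $v$ and $O$ of the last sum in (A5) is $r^3[A(2^{-j-1}r)-A(2^{-j}r)]$. These nonnegative differences telescope over scales:

$$\int_0^\infty[A(r/2)-A(r)]\,\frac{dr}r\le M\ln2.$$

Combining this with (A3)–(A5) gives

$$\int_{\rm good}\tau_-\,dt\le4\pi\cdot\tfrac{\sqrt3}2\lambda\cdot6\cdot2\cdot M\ln2\le91\lambda M.\qquad\blacksquare$$

## Appendix B. Collapse onto a ring

**Theorem 2.** *In the setting of Section 3a, with $0<\varepsilon\le1$, implication (7) holds. So does (9), under the assumptions of Section 3c.*

Equation (3) gives $\|S\|\le\exp(C\varepsilon^{1/3}N^{5/3})$, which is the upper bound in (7).

For the lower bound we may assume $\varepsilon Nq\ge1$, so that $\varepsilon\ge N^{-2}$. Take the ring in (4) with $\kappa=\varepsilon^2\max(d_1,d_2)$. Its radius is of order $\varepsilon^{2/3}N^{1/3}$, and its interparticle distances are at least $cN^{-2}$. Near this configuration the gradients of $W_1,W_2$ are bounded by a fixed power of $N$. Consequently

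$$W_1,W_2\le-cN^{5/3}\varepsilon^{-2/3} \tag{B1}$$

on a product of $3N$ intervals of length $\zeta=N^{-C}$. These intervals lie in $[-L,L]$ for some $L$ with $N\le L\le CN$. Let $\Omega$ be the union of the images of this product under permutations within species.

Put $k=\lceil(N/q)^{1/3}\rceil$, and let $\mathcal U\subset L^2(\mathbb R)$ be the $k$-dimensional space of functions

$$u(y)=p(y/L)\left(\frac{\sin(y/L)}{y/L}\right)^k,\qquad\deg p<k.$$

Their Fourier transforms are supported in $[-1,1]$. For every interval $I\subset[-L,L]$ of length $\zeta$,

$$\|u\|^2\le N^{Ck}\int_I|u|^2. \tag{B2}$$

Indeed, expanding in the Legendre polynomials of $I$ bounds each coefficient of $p$ by $(CL/\zeta)^k$ times the root mean square of $p(y/L)$ on $I$. On $I$ we have $|p(y/L)|\le2^k|u(y)|$. Finally, $|z^j(\sin z/z)^k|\le\min(1,|z|^{-1})$ for $j<k$. These three facts give (B2).

The space $\mathcal U^{\otimes3}$ has dimension at least $N/q$, so it supplies a Slater determinant for each species. Their product is a unit vector $\Psi\in\mathcal H\cap\mathcal U^{\otimes3N}$. Put $\phi=1_\Omega\Psi\in\mathcal H$. Since (B2) is an inequality between positive quadratic forms, it passes to tensor products, and

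$$\|\phi\|^2\ge N^{-CkN}.$$

By the Cauchy–Schwarz inequality and the Fourier support of $\Psi$,

$$\|\phi\|^4=|\langle\phi,\Psi\rangle|^2\le\langle\phi,e^{-\varepsilon T}\phi\rangle\langle\Psi,e^{\varepsilon T}\Psi\rangle\le e^{3N/2}\langle\phi,e^{-\varepsilon T}\phi\rangle.$$

Testing $S$ between the vectors $e^{\varepsilon w_jW_j/2}\phi$ and using (B1) gives

$$\ln\|S\|\ge c\varepsilon^{1/3}N^{5/3}-CN(N/q)^{1/3}\ln N. \tag{B3}$$

Under the hypothesis of (7), the second term is at most half of the first. This proves (7).

If $n\le c\varepsilon^{-2}$, the ring and its neighbourhood fit inside $\Lambda$, so (B3) also holds for $S_\Lambda$. The lower bound in (9) follows from $Z_P\ge\|S_\Lambda\|^P$. For the upper bound, $Z_P$ is the $P$th power of the Schatten $P$-norm of $S_\Lambda$, so (3) gives

$$Z_P\le e^{CP\varepsilon^{1/3}N^{5/3}}\operatorname{Tr}(1_\Lambda e^{-\varepsilon T}1_\Lambda)^P.$$

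The last trace is at most $[|\Lambda|(2\pi\beta)^{-3/2}]^N$, whose logarithm is $O(N\ln N)$. $\blacksquare$

## Appendix C. Convergence below the threshold

**Theorem 3.** *In the setting of Section 3a, with $0<\varepsilon\le1$, implication (8) holds.*

We first control the large values of $e^{-\varepsilon W}$ by the kinetic energy. After that, the exponentials can be expanded.

Put $\eta=(\varepsilon Nq)^{1/2}$. Let $s$ be either $\varepsilon w_1$ or $\varepsilon w_2$, and let $W$ be the corresponding $W_j$. Operator inequalities are meant as quadratic forms on $\mathcal H$, and $\langle A\rangle=\langle\phi,A\phi\rangle$. Introduce two lengths by

$$b^2=sq^{-2/3},\qquad R^2=s(N/q)^{1/3},\qquad\text{so that}\quad b^2/R^2=(Nq)^{-1/3}.$$

Let $\delta_i$ be the distance from $x_i$ to its nearest neighbour. Fix a grid of cubes $Q$ of side $R$, with occupation numbers $n_Q$, and define

$$\Gamma_1=\sum_i\min\Big(1,\frac{b^2}{\delta_i^2}\Big),\qquad\Gamma_2=\frac{b^2}{R^2}\sum_{n_Q\ge2q}n_Q^{5/3},\qquad\Gamma=\Gamma_1+\Gamma_2.$$

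### (a) An exponential kinetic energy bound

**Lemma 1.** *For every $s>0$, $e^{c\Gamma}\le e^{sT}$.*

By convexity it suffices to treat $\Gamma_1$ and $\Gamma_2$ separately. The bound for $\Gamma_1$ is an exponential form of the nearest-neighbour inequality of Dyson and Lenard and of Lieb and Yau [11,18]. We prove it using Lévy-Leblond's device of splitting the particles into two groups [19]. The argument applies to any division into at most $q$ species.

*The bound for $\Gamma_1$.* For a finite set $Y\subset\mathbb R^3$, with nearest-neighbour distances $\delta_y$ within $Y$, put

$$f_Y(x)=\min\Big(1,\frac{b^2}{\operatorname{dist}(x,Y)^2}\Big),\qquad U(x)=\max_{y\in Y}\frac{b^2}{\max(b,\delta_y,|x-y|)^2}.$$

Both are zero if $Y$ is empty, and $\delta_y=\infty$ if $Y$ has one point. Consider the disjoint balls $B=B(y,\delta_y/2)$ with $\delta_y>b$. Outside them $f_Y\le4U$. Inside each we use Hardy's inequality in the form

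$$\int_B\frac{|u|^2}{|x-y|^2}\le C\int_B\big(|\nabla u|^2+\delta_y^{-2}|u|^2\big).$$

It follows that $f_Y\le C(b^2T_1+U)$, where $T_1$ is the one-particle kinetic energy. Since $b^2\le s$, for small $\theta>0$ we have

$$e^{\theta f_Y}\le1+2\theta f_Y\le1+\tfrac12sT_1+C\theta U\le e^{sT_1}+Z,$$

where $Z\ge0$ is the negative part of $\frac12sT_1-C\theta U$. The Lieb–Thirring inequality [12], $\operatorname{Tr}(-\Delta-U)_-\le C\int U^{5/2}$, gives

$$\operatorname{Tr}Z\le C\theta^{5/2}s^{-3/2}b^3\,\Gamma_1(Y)=C\theta^{5/2}\Gamma_1(Y)/q.$$

Every antisymmetric tensor power of $e^{-sT_1/2}e^{\theta f_Y}e^{-sT_1/2}$ has norm at most $e^{\operatorname{Tr}Z}$.

Now freeze the particles with labels in a set $J$, let $Y$ be their positions, and apply this bound to each species of the remaining particles. Since $\Gamma_1(Y)\le\Gamma_1$,

$$\exp\Big(\theta\sum_{i\notin J}f_Y(x_i)-C\theta^{5/2}\Gamma_1\Big)\le e^{sT}.$$

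Average over a uniformly random subset $J$. With probability $1/4$, a given particle lies outside $J$ and its nearest neighbour lies inside. Jensen's inequality gives $\exp[(\theta/4-C\theta^{5/2})\Gamma_1]\le e^{sT}$, and we fix $\theta$ small.

*The bound for $\Gamma_2$.* If $u_j$ are the orthonormal Legendre coefficients of a function on $[-1,1]$, then

$$\int_{-1}^1(1-y^2)^m|u^{(m)}|^2dy=\sum_{j\ge m}\frac{(j+m)!}{(j-m)!}|u_j|^2.$$

Rescale this to each grid interval $I$ of length $R$, and use $(j+m)!\ge j^mj!$. In one dimension we obtain

$$\langle u,e^{sT}u\rangle=\sum_m\frac{(s/2)^m}{m!}\|u^{(m)}\|^2\ge\sum_{I,j}\Big(1+\frac{2sj}{R^2}\Big)^j|u_{I,j}|^2.$$

Take the tensor product over all $3N$ coordinates. The one-particle orbitals are labelled by a cube and three indices, and in $\mathcal H$ each is occupied at most $q$ times.

Suppose a cube holds $n\ge2q$ particles, and put $j_0=\lfloor(n/2q)^{1/3}\rfloor$. At least $n/2$ of these particles have an index of at least $j_0$. Since $sj_0/R^2\le1$, each of them contributes a factor of at least $e^{sj_0^2/R^2}$. The cube therefore contributes at least $\exp(cn^{5/3}b^2/R^2)$. As $\Gamma_2$ is diagonal in this basis, the lemma follows. $\blacksquare$

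### (b) A local form of the force inequality

**Lemma 2.** *At every configuration of distinct points, $-sW\le C(\eta^{2/3}+\eta\ln N)(1+\Gamma)$.*

Let $k_i$ count the other particles at distance less than $4R$ from $x_i$. Put

$$a_i=\max(R,\delta_i/2),\qquad\Theta=\sum_i\big(a_i^{-2}+R^{-2}k_i^{2/3}\big).$$

Note that $\sum k_i\le N^{1/3}R^2\Theta$. We begin with two geometric estimates:

$$b^2\Theta\le C\Gamma,\qquad\sum_{r_{ij}\ge2R}r_{ij}^{-2}\le CN^{1/3}\Theta. \tag{C1}$$

For the first, $b\le R$ gives $b^2\sum a_i^{-2}\le4\Gamma_1$. Next, enlarge a grid cube $Q$ concentrically to side $9R$, and let $m$ be the number of particles in the enlarged cube. The sum of $k_i^{2/3}$ over $Q$ vanishes if $m\le1$, and is otherwise at most $m^{5/3}$. There are two cases.

- If $m\ge2\cdot9^3q$, then $b^2R^{-2}m^{5/3}$ is at most a constant times the term in $\Gamma_2$ of the fullest grid cube inside the enlargement.
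- If $2\le m<2\cdot9^3q$, the disjointness of the balls $B(x_i,\delta_i/2)$ shows that at least half of the $m$ particles have $\delta_i\le CRm^{-1/3}$. Since $b^2m^{2/3}/R^2\le C$, they contribute at least $cb^2R^{-2}m^{5/3}$ to $\Gamma_1$.

The enlarged cubes have bounded overlap, so the first estimate follows.

For the second, let $\sigma$ be the sum of the uniform probability densities on the balls $B(x_i,a_i)$. If $r_{ij}\ge2R$, then $a_i,a_j\le r_{ij}/2$. Hence $\sigma\le C(a_i^{-3}+k_iR^{-3})$ on the $i$th ball, and $\int\sigma^{5/3}\le C\Theta$. The Hardy–Littlewood–Sobolev and Hölder inequalities now give

$$\sum_{r_{ij}\ge2R}r_{ij}^{-2}\le4\iint\frac{\sigma(x)\sigma(y)}{|x-y|^2}\le C\|\sigma\|_{3/2}^2\le CN^{1/3}\int\sigma^{5/3},$$

which completes the proof of (C1).

Following Onsager [10], spread each charge over the sphere of radius $a_i$. The total energy, including the self-energies $1/(2a_i)$, is nonnegative. Pair potentials with $r_{ij}\ge2R$ are unchanged, and the others lie in $[0,1/R]$. Thus

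$$V\ge\sum_{i<j,\ r_{ij}<2R}\frac{e_ie_j}{r_{ij}}-(N\Theta)^{1/2}-\frac1R\sum_ik_i. \tag{C2}$$

Now take a second grid of side $R$, with a uniformly random shift, and let $u_i$ be the distance from $x_i$ to its planes. Since $\Pr(u_i<u)\le6u/R$, all the $u_i$ are at least $R/(12N)$ with probability at least $1/2$. Conditional on this event, each $1/u_i$ has mean at most $C\ln N/R$. We can therefore fix a shift for which

$$\sum_i\frac{k_i}{u_i}\le\frac{C\ln N}R\sum_ik_i\le CN^{1/3}R\,\Theta\ln N. \tag{C3}$$

For the rest of this proof, $Q$ ranges over the cells of the new grid that have $n_Q\ge2$, and $V_Q$ is the internal Coulomb energy of $Q$. Particles in the same cell have $r_{ij}<2R$, and particles in different cells have $r_{ij}\ge u_i+u_j$. The pair sum in (C2) is consequently at least $\sum_QV_Q-\sum_ik_i/u_i$.

Let $Q^+$ be the set of particles at distance less than $2R$ from some particle in $Q$. The internal force on a particle in $Q$ is $F_i$ minus the forces from outside $Q$. For nearby outside particles we use $r_{ij}^{-2}\le1/(u_iu_j)$. Theorem 1 then gives

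$$-V_Q\le115\,n_Q\Bigg[\Big(\sum_{i\in Q}|F_i|\Big)^{1/2}+\sum_{j\in Q^+}\frac1{u_j}+\Big(\sum_{i\in Q}\ \sum_{j:\,r_{ij}\ge2R}r_{ij}^{-2}\Big)^{1/2}\Bigg].$$

We sum the three terms over $Q$.

- As in (3), the first is at most the force term $W-V$ plus $Cs^{-2/3}\sum n_Q^{5/3}$. The latter is at most $Cs^{-2/3}R^2\Theta$.
- Every $j\in Q^+$ has $k_j\ge n_Q/2$, and each particle belongs to boundedly many sets $Q^+$. The second term is therefore controlled by (C3).
- Since $\sum n_Q^2\le2\sum k_i$, the Cauchy–Schwarz inequality and (C1) bound the third by $CN^{1/3}R\Theta$.

Altogether,

$$-W\le(N\Theta)^{1/2}+C\big(s^{-2/3}R^2+N^{1/3}R\ln N\big)\Theta.$$

Multiply by $s$ and use $s\Theta\le Cq^{2/3}\Gamma$. The first term becomes at most $C\eta\Gamma^{1/2}$. The lemma follows because $q^{2/3}s^{-2/3}R^2=(sNq)^{1/3}$ and $q^{2/3}N^{1/3}R=(sNq)^{1/2}$. $\blacksquare$

Under the hypothesis of (8), Lemmas 1 and 2 give

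$$e^{-4sW}\le Ce^{sT}. \tag{C4}$$

### (c) Approximate ground states

Letting $s\to0$ in the bound for $\Gamma_1$, first on band-limited functions, recovers the inequality $\sum\delta_i^{-2}\le Cq^{2/3}T$. The two smearing arguments above, with $a_i=\delta_i/2$, give

$$V_-\le\sum_i\delta_i^{-1},\qquad|\nabla V|\le\sum_{i\ne j}r_{ij}^{-2}\le CN^{1/3}\sum_i\delta_i^{-2}.$$

Since $q\le N$, we obtain

$$V_-^2\le CNq^{2/3}T,\qquad|\nabla V|\le C(Nq)^{1/2}T. \tag{C5}$$

The second bound is a weak form of the known many-particle Hardy inequalities [20]. Both bounds also apply to first derivatives of functions in $\mathcal H$, which have at most $q+1$ species. For $\phi\in\mathcal H\cap H^2$, integration by parts therefore gives

$$2\operatorname{Re}\langle V\phi,T\phi\rangle=\int V|\nabla\phi|^2+\operatorname{Re}\int\bar\phi\,\nabla V\cdot\nabla\phi\ge-C(Nq)^{1/2}\|\nabla\phi\|\,\|\Delta\phi\|. \tag{C6}$$

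Here the first integral is at least $-\|\nabla\phi\|\|V_-\nabla\phi\|$, and the second is estimated by Cauchy–Schwarz with weight $|\nabla V|$. The identity extends from smooth functions to $H^2$ by Hardy's inequality.

**Lemma 3.** *Let $\frac12\le\lambda\le1$, $s\ge0$ and $h=V/(1+sV_+)$. Put $H'=\lambda T+h$ and $E'=\inf\operatorname{spec}H'$. Along any sequence of unit vectors with $(H'-E')\phi\to0$,*

$$\langle hV\rangle\le CNq\,\big(|E'|+\langle T\rangle\big)+o(1).$$

The operator $H'$ is self-adjoint on $\mathcal H\cap H^2$, so such sequences exist and are bounded in $H^2$. Also $E'\le E<0$. From now on we omit $o(1)$ terms. By (C5),

$$\tfrac12\langle T\rangle+|E'|\le\langle V_-\rangle\le C(Nq\langle T\rangle)^{1/2},$$

so $\langle T\rangle$, $|E'|$ and $\langle V_-\rangle$ are at most $CNq$.

Put $X=\langle hV\rangle$. Since $h^2\le hV$, we have $\lambda\|T\phi\|\le|E'|+X^{1/2}$. Pair the approximate eigenvalue equation with $V\phi$ and use (C6):

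$$X\le|E'|\langle V_-\rangle+C(Nq\langle T\rangle)^{1/2}\big(|E'|+X^{1/2}\big).$$

Young's inequality finishes the proof. $\blacksquare$

### (d) Proof of Theorem 3

*The lower bound on $E_\varepsilon$.* Normalize $\phi$ by $\langle e^{sT}\rangle=1$, so that $\|\phi\|^2+s\langle T\rangle\le1$. Let $B=\{sV<-1\}$. We have $W\ge V$, together with $e^{-x}\le1/(1+x)$ for $x\ge0$ and $e^x\le1+x+x^2$ for $0\le x\le1$. Hence

$$e^{-sW}\le1-sh+s^2V_-^2+1_Be^{-sW}.$$

By (C5), $\langle1_B\rangle\le s^2\langle V_-^2\rangle\le C(sNq^{2/3})\,s\langle T\rangle$. Hölder's inequality, (C4) and Young's inequality give

$$\langle1_Be^{-sW}\rangle\le C\langle1_B\rangle^{3/4}\le C\eta s\langle T\rangle+C\eta^{-3}(sNq^{2/3})^3\le C\eta s\big(\langle T\rangle+N\big).$$

Take $\lambda=1-C\eta$ in the definition of $H'$. Then

$$\langle e^{-sW}\rangle\le1-s\langle H'\rangle+C\eta sN\le1+s|E'|+C\eta sN. \tag{C7}$$

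To compare $E'$ with $E$, use Lemma 3 and $V-h\le shV$. Along the sequence in that lemma,

$$E'\ge\langle(1-C\eta)T+V\rangle-C\eta^2|E'|\ge\frac{E}{1-C\eta}-C\eta^2|E'|,$$

where the last step is Coulomb scaling. Thus $|E'|\le(1+C\eta)|E|$. Since $N\le8|E|$, Eq. (C7) implies

$$\|e^{-sW/2}e^{-sT/2}\|^2\le\exp\big[s(1+C\eta)|E|\big].$$

Because $w_1+w_2=2$, the operator $S$ is the product of one such factor and the adjoint of the other. Therefore $E_\varepsilon\ge(1+C\eta)E$.

*The upper bound on $E_\varepsilon$.* Take the sequence in Lemma 3 with $\lambda=1$ and $s=0$. Scaling gives $\frac12T+V\ge2E$, so $\langle T\rangle\le2|E|$. The lemma and the eigenvalue equation then give

$$\|V\phi\|^2+\|T\phi\|^2\le CNq|E|.$$

For $j=1,2$, define

$$v_j=\tfrac12\varepsilon w_jV,\qquad g_j=1-e^{-w_jd_j\varepsilon^3|\nabla V|^2/2},\qquad m_j=(1-v_j)_+(1-g_j).$$

These functions satisfy

$$0\le m_j\le e^{-\varepsilon w_jW_j/2},\qquad1-m_j\le v_j+v_j^2+2g_j,\qquad|1-m_j|\le2|v_j|+g_j.$$

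Moreover $g_j\le C\varepsilon^{3/2}|\nabla V|$, so (C5) gives $\langle g_j\rangle\le C\eta\varepsilon|E|$. It follows that $\langle v_j^2\rangle$, $\|(1-m_j)\phi\|^2$ and $\|(1-e^{-\varepsilon T})\phi\|^2$ are all at most $C\eta\varepsilon|E|$.

The vectors $e^{\varepsilon w_jW_j/2}m_j\phi$ lie in $\mathcal H$ and have norm at most one. Testing $S$ between them yields

$$\begin{aligned}
\|S\|&\ge\operatorname{Re}\langle m_1\phi,e^{-\varepsilon T}m_2\phi\rangle\\
&\ge\langle e^{-\varepsilon T}\rangle-\langle1-m_1\rangle-\langle1-m_2\rangle-C\eta\varepsilon|E|\\
&\ge1-\varepsilon\langle T+V\rangle-C\eta\varepsilon|E|.
\end{aligned}$$

Passing to the limit gives $\|S\|\ge1+(1-C\eta)\varepsilon|E|$. By (5), $\varepsilon|E|\le C\eta^2$, so taking logarithms gives $E_\varepsilon\le(1-C\eta)E$. $\blacksquare$
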